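# A Short Proof of the Regret Bound for Bayesian Optimisation with Continuous Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-fidelity methods optimise an expensive function with the help of cheap approximations. For a continuum of approximations, Kandasamy, Dasarathy, Schneider and Póczos (2017) introduced the algorithm BOCA and bounded its simple regret by the information gain of a near-optimal set. Their analysis divides the queries among several regions defined by the unknown function, the costs and the fidelities. We give a short, self-contained proof which replaces this division by one application of the pigeonhole principle. It yields the same leading constant, removes the second term of the bound, and allows a near-optimal set of any fixed width. We also state the regularity conditions that the original proof uses implicitly, and show that they cannot simply be omitted.

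## 1 Introduction

In hyper-parameter tuning and in simulation-based design, one seeks the maximum of a function $f$ whose evaluations are noisy and costly. Often the cost can be lowered continuously at the expense of accuracy, for example by training on less data. The BOCA algorithm of Kandasamy et al. (2017) chooses both where to evaluate and at which fidelity. Their main theorem says that its simple regret is eventually governed by the information gain of a set $\mathcal X_\rho$ of near-optimal points, rather than that of the whole domain.

To prove this, one must show that two kinds of query are rare: those at a cheap fidelity, and those outside $\mathcal X_\rho$. Our starting point is that both are rare for the same reason. Each requires a wide confidence interval at the queried point. But on a compact space, most queries of *any* sequence fall close to many earlier queries, and there the interval is narrow.

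Our **main contributions** are:

1. A proof of the BOCA regret bound from two standard lemmas, both proved here, and one pigeonhole count.
2. A slightly stronger conclusion. The bound holds for every $\rho>0$, with no dilation of $\mathcal X_\rho$ and no term involving the whole domain.
3. An explicit statement of the hypotheses, with an example showing that the fidelity kernel needs some regularity.

### Related Work

BOCA builds on the GP-UCB algorithm of Srinivas et al. (2010). The confidence bound and the determinant argument below, Lemmas 4 and 2(b), are theirs. Bounding a posterior variance by the number of nearby observations, as in Lemma 2(a), is also known (Kandasamy et al., 2016; Lederer et al., 2019). Later multi-fidelity analyses, such as Song et al. (2018) and Lu et al. (2026), concern other algorithms.

With a single fidelity, Cai et al. (2021) showed that GP-UCB rarely queries points that are suboptimal by a fixed margin. Iwazaki (2025a) used this to localise the information gain around the maximiser. Flynn and Reeb (2024) count the rounds of large variance in an arbitrary query sequence, and Iwazaki (2025b) uses that count to bound the simple regret through the smallest variance. We use these ideas too. Those works count through growth rates of the information gain, which rest on spectral estimates for the kernel. Our count needs no such estimates.

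The closest work is the original proof (Kandasamy et al., 2017, Appendix B), the only proof of the theorem that we know. Besides the usual GP-UCB tools, it uses:

- a dilated region of the product space that depends on $f$, with a covering adapted to the kernel;
- a separate partition of the domain, with a critical fidelity for each cell;
- a comparison of posterior variances across fidelities;
- a tail bound for the visits to each cell above its critical fidelity, with a union bound over cells and times;
- an upper bound on the random number of rounds.

We keep one idea from that proof, counting visits to small cells, which it applies only to cheap queries. Applied to all queries on a uniform grid, this idea makes the five items above unnecessary.

## 2 Preliminaries

### 2.1 Some Background Material

**Gaussian processes:** Let $g\sim\mathcal{GP}(0,\kappa)$, and observe $y_i=g(u_i)+\epsilon_i$ for $i\le n$, with independent $\mathcal N(0,\eta^2)$ noise and $\eta>0$. The posterior of $g(u)$ is normal, with mean and variance

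$$
\nu_n(u)=k^\top(K+\eta^2I)^{-1}Y,\qquad \tau_n^2(u)=\kappa(u,u)-k^\top(K+\eta^2I)^{-1}k. \tag{1}
$$

Here $Y_i=y_i$, $k_i=\kappa(u,u_i)$ and $K_{ij}=\kappa(u_i,u_j)$ (Rasmussen and Williams, 2006, Chapter 2). This remains true when each $u_i$ is chosen from the earlier observations.

**Radial kernels:** These have the form $\phi(\|u-u'\|)$, where $\phi:[0,\infty)\to[0,1]$ is non-increasing and $\phi(0)=1$. The squared exponential (SE) and Matérn kernels are examples.

### 2.2 Problem Set Up

**Continuous Approximations:** The domain is $\mathcal X=[0,1]^d$ and the fidelity space is $\mathcal Z=[0,1]^p$. On their product we have $g\sim\mathcal{GP}(0,\kappa)$, where

$$
\kappa([z,x],[z',x'])=\kappa_0\,\phi_{\mathcal Z}(\|z-z'\|)\,\phi_{\mathcal X}(\|x-x'\|)
$$

for radial kernels $\phi_{\mathcal Z},\phi_{\mathcal X}$ and a scale $\kappa_0>0$. The objective is $f=g(z_\bullet,\cdot)$ for a given $z_\bullet\in\mathcal Z$, with maximum $f_\star=f(x_\star)$.

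Round $t$ queries $g$ at $u_t=(z_t,x_t)$ and costs $\lambda(z_t)$. We write $\mu_n=\nu_n(z_\bullet,\cdot)$ and $\sigma_n=\tau_n(z_\bullet,\cdot)$. The information gap, and its value at the diameter of $\mathcal Z$, are

$$
\xi(z)=\sqrt{1-\phi_{\mathcal Z}(\|z-z_\bullet\|)^2},\qquad \bar\xi=\sqrt{1-\phi_{\mathcal Z}(\sqrt p)^2}.
$$

**Multi-fidelity Simple Regret:** Let $N$ be the number of rounds completed within capital $\Lambda$, and put $n_\Lambda=\lfloor\Lambda/\lambda(z_\bullet)\rfloor$. The simple regret is

$$
S(\Lambda)=\min\{f_\star-f(x_t):\ t\le N,\ z_t=z_\bullet\},\qquad \min\emptyset=+\infty .
$$

## 3 BOCA and its Regret

Fix $q>0$ and a sequence $\beta_t$. In round $t$, BOCA takes $x_t$ to maximise

$$
\varphi_t(x)=\mu_{t-1}(x)+\beta_t^{1/2}\sigma_{t-1}(x).
$$

It then takes $z_t$ to be the cheapest fidelity $z$ satisfying

$$
\lambda(z)<\lambda(z_\bullet),\qquad
\tau_{t-1}(z,x_t)>\sqrt{\kappa_0}\,\xi(z)\Big(\frac{\lambda(z)}{\lambda(z_\bullet)}\Big)^{q},\qquad
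\xi(z)>\beta_t^{-1/2}\bar\xi. \tag{2}
$$

If no fidelity satisfies (2), it takes $z_t=z_\bullet$. Our proof allows any measurable choice among the fidelities satisfying (2), so it does not matter whether a cheapest one exists.

### 3.1 Fidelity Selection Criterion

We need only two consequences of (2). By the first condition, no round costs more than $\lambda(z_\bullet)$, so

$$
N\ge n_\Lambda. \tag{3}
$$

Next, let $\lambda_{\min}=\inf_z\lambda(z)$. Substituting the third condition into the second gives

$$
z_t\ne z_\bullet\quad\Longrightarrow\quad
\beta_t^{1/2}\tau_{t-1}(u_t)>c:=\sqrt{\kappa_0}\,\bar\xi\,\Big(\frac{\lambda_{\min}}{\lambda(z_\bullet)}\Big)^{q}. \tag{4}
$$

### 3.2 Theoretical Results

**Maximum Information Gain:** Let $\Psi_n(A)$ be the largest amount of information about $f$ that $n$ queries in $A\subset\mathcal X$ can provide (see Appendix A). The set of interest is

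$$
\mathcal X_\rho=\{x\in\mathcal X:\ f_\star-f(x)\le 2\rho\sqrt{\kappa_0}\,\bar\xi\}.
$$

**Theorem 1 (Informal, Regret of BOCA).** *Take $\beta_t$ of order $d\log(t/\delta)$ and fix any $\rho>0$. With probability at least $1-\delta$, for all large $\Lambda$ and up to constant and logarithmic factors,*

$$
S(\Lambda)\lesssim\sqrt{\Psi_{n_\Lambda}(\mathcal X_\rho)/n_\Lambda}.
$$

The formal statement and proof are in Appendix B. In outline, let $n=n_\Lambda$, cut $\mathcal Z\times\mathcal X$ into about $n^{1/4}$ cubes, and ignore the first $\sqrt n$ visits to each. At least $n/2$ rounds remain, and their confidence widths tend to zero uniformly. By (4) these rounds are played at $z_\bullet$, and by the UCB inequality they are played in $\mathcal X_\rho$. The one with the smallest variance meets the bound.

## 4 Conclusion

The regret bound for BOCA follows from the UCB inequality, property (4), and a count that holds for every query sequence. The proof also shows a limit of what the bound says. When $\lambda$ is constant, BOCA is GP-UCB, so GP-UCB satisfies the same bound for large capital. A comparison of the two algorithms therefore needs finer statements. Remark 7 gives one, and sharp bounds at moderate capital would be a natural next step.

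# Appendix

## A Some Ancillary Material

### A.1 Information Gain and Regularity

The maximum information gain of $f$ on $A\subset\mathcal X$ is

$$
\Psi_n(A)=\sup_{x_1,\dots,x_n\in A}\tfrac12\log\det(I+\eta^{-2}K),\qquad K_{ij}=\kappa_0\phi_{\mathcal X}(\|x_i-x_j\|).
$$

It is non-decreasing in $A$ and in $n$. Points may repeat. For a continuous kernel and a set without isolated points, forbidding repeats gives the same supremum.

**Assumption 1.** *The paths of $f$ are differentiable, and there are $a\ge1$ and $b>0$ such that $\mathbb P(\sup_x|\partial_i f(x)|>J)\le ae^{-(J/b)^2}$ for all $J>0$ and $i\le d$.*

This is the hypothesis of the original theorem. Letting $J\to0$ shows that $a\ge1$ is automatic unless $f$ is constant.

**Assumption 2.** *We have $\lambda_{\min}>0$, $\bar\xi>0$, and $1-\phi_{\mathcal Z}(r)=o(1/\log(1/r))$ as $r\to0$.*

The original theorem does not list these conditions, but its proof uses them. It divides by $\lambda_{\min}$ and $\bar\xi$. It also takes a covering by polylogarithmically many sets, of fidelity diameter $D$ with $1-\phi_{\mathcal Z}(D)=O(1/\log n)$. This requires $\phi_{\mathcal Z}$ to be Hölder continuous at $0$, which is more than we ask. All SE and Matérn kernels satisfy our condition, and Remark 6 shows that the theorem is false if the condition is dropped.

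Put $\omega(r)=2\kappa_0(1-\phi_{\mathcal Z}(r)\phi_{\mathcal X}(r))$. Since the kernels are non-increasing,

$$
\mathbb E\,(g(u)-g(u'))^2\le\omega(r)\quad\text{whenever }\|u-u'\|\le r. \tag{5}
$$

For $r\le1$, the mean value theorem and integration of the tail in Assumption 1 give

$$
2\kappa_0(1-\phi_{\mathcal X}(r))=\mathbb E\,(f(re_1)-f(0))^2\le r^2\,\mathbb E\sup_x|\partial_1f(x)|^2\le ab^2r^2 .
$$

Hence, by Assumption 2,

$$
\omega(r)\le 2\kappa_0(1-\phi_{\mathcal Z}(r))+ab^2r^2=o\big(1/\log(1/r)\big). \tag{6}
$$

### A.2 Some Technical Results

Write $v_t=\tau_{t-1}^2(u_t)$ for the posterior variance at the point about to be queried.

**Lemma 2 (Posterior Variance).** *The following hold for every sequence $u_1,u_2,\dots$ in $\mathcal Z\times\mathcal X$.*

*(a) If $s\ge1$ of the queries $u_1,\dots,u_{t-1}$ lie within distance $r$ of $u_t$, then $v_t\le\omega(r)+\eta^2/s$.*

*(b) If $T\subset\{1,\dots,n\}$ and $u_t\in\{z_\bullet\}\times A$ for all $t\in T$, then $\sum_{t\in T}\log(1+\eta^{-2}v_t)\le2\Psi_n(A)$.*

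**Proof:** By (1), $v_t$ is a function of the locations alone, so we may treat them as fixed in advance.

(a) The variance $v_t$ is the least mean squared error of any predictor of $g(u_t)$ from $y_1,\dots,y_{t-1}$. By (5) and Jensen's inequality, the average of the $s$ nearby observations has error at most $\omega(r)+\eta^2/s$.

(b) Conditioning on fewer observations cannot decrease a Gaussian variance. Thus

$$
\prod_{t\in T}(\eta^2+v_t)=\prod_{t\in T}\operatorname{Var}(y_t\mid y_i,\ i<t)\le\prod_{t\in T}\operatorname{Var}(y_t\mid y_i,\ i<t,\ i\in T)=\det(\eta^2I+K_T),
$$

where $K_T$ is the covariance matrix of $(f(x_t))_{t\in T}$. Divide by $\eta^{2|T|}$ and take logarithms. ∎

## B Analysis

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Let $\delta\in(0,1)$ and $C_1=8/\log(1+\eta^{-2})$, and run BOCA with*

$$
\beta_t=2\log\frac{\pi^2t^2}{2\delta}+4d\log t+\max\Big\{0,\ 2d\log\Big(bd\log\frac{6ad}{\delta}\Big)\Big\}.
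$$

*For every $\rho>0$ there is a deterministic $\Lambda_0$ such that, with probability at least $1-\delta$, for all $\Lambda\ge\Lambda_0$,*

$$
S(\Lambda)\le\sqrt{\frac{2C_1\beta_{n_\Lambda}\Psi_{n_\Lambda}(\mathcal X_\rho)}{n_\Lambda}}+\frac1{n_\Lambda}. \tag{7}
$$

The theorem of Kandasamy et al. (2017, Appendix B) uses the same $\beta_t$, their side length $r$ being $1$. It asserts that for each $\alpha\in(0,1)$ there are $\Lambda_0$ and $\rho>\max\{2,1+\sqrt{(1+2/\alpha)/(1+d)}\}$ for which, in the same sense,

$$
S(\Lambda)\le\sqrt{\frac{2C_1\beta_{2n_\Lambda}\Psi_{2n_\Lambda}(\mathcal X_{\rho,n})}{n_\Lambda}}
+\sqrt{\frac{2C_1\beta_{2n_\Lambda}\Psi_{2n_\Lambda^\alpha}(\mathcal X)}{n_\Lambda^{2-\alpha}}}
+\frac{\pi^2}{6n_\Lambda}. \tag{8}
$$

Here $\mathcal X_{\rho,n}\supset\mathcal X_\rho$ is a dilation of $\mathcal X_\rho$. By monotonicity of $\beta$ and $\Psi$, (7) implies (8) for every $\alpha$ and every such $\rho$.

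Two conventions enter this comparison. First, the original statement prints $\eta^2$ in $C_1$, whereas its proof and its review of GP-UCB have $\eta^{-2}$. We follow the proof. Second, the original information gain lemma tacitly takes $\kappa_0\le1$ and computes $\Psi$ from $\phi_{\mathcal X}$. We allow any $\kappa_0$ and compute $\Psi$ from the covariance of $f$, which gives no larger a value when $\kappa_0\le1$.

### B.1 A Technical Lemma

The following is the only high-probability event we use.

**Lemma 4 (UCB Inequality).** *With probability at least $1-\delta$, for all $t\ge1$,*

$$
f_\star-f(x_t)\le2\beta_t^{1/2}\sigma_{t-1}(x_t)+t^{-2}.
$$

**Proof:** Let $L=b\log(6ad/\delta)$, so that $L\ge b$. By Assumption 1, $f$ is $L$-Lipschitz in the $\ell_1$ norm, except with probability at most $dae^{-L/b}=\delta/6$.

Cut $\mathcal X$ into equal cubes, with $\lceil dLt^2/2\rceil\le t^2\max\{1,dL\}$ along each side, and let $G_t$ be the set of their centres. Every point of $\mathcal X$ is within $\ell_1$ distance $1/(Lt^2)$ of $G_t$. The choice of $\beta_t$ gives $|G_t|e^{-\beta_t/2}\le2\delta/(\pi^2t^2)$.

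Given the past, $x_t$ is fixed and each $f(x)$ is $\mathcal N(\mu_{t-1}(x),\sigma^2_{t-1}(x))$. A standard normal $W$ satisfies $\mathbb P(|W|>w)\le e^{-w^2/2}$. Therefore

$$
|f(x)-\mu_{t-1}(x)|\le\beta_t^{1/2}\sigma_{t-1}(x)\quad\text{for all }t\ge1\text{ and }x\in G_t\cup\{x_t\},
$$

except with probability at most $\sum_t2|G_t|e^{-\beta_t/2}\le2\delta/3$.

Outside these two exceptional events, the point $x'\in G_t$ nearest to $x_\star$ satisfies

$$
f_\star-t^{-2}\le f(x')\le\varphi_t(x')\le\varphi_t(x_t)\le f(x_t)+2\beta_t^{1/2}\sigma_{t-1}(x_t).\qquad∎
$$

### B.2 Proof of Theorem 3

Work on the event of Lemma 4 and let $n=n_\Lambda$. By (3), the first $n$ rounds are completed within capital $\Lambda$.

**Most rounds have small variance.** Partition $\mathcal Z\times\mathcal X$ into equal cubes, with $m=\lfloor n^{1/(4(p+d))}\rfloor$ along each side. There are at most $n^{1/4}$ cubes, each of diameter $r_n=\sqrt{p+d}/m$. Let $T$ be the set of rounds $t\le n$ for which at least $\sqrt n$ earlier queries lie in the same cube as $u_t$.

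At most $n^{1/4}\lceil\sqrt n\rceil\le2n^{3/4}$ rounds are left out, so $|T|\ge n/2$ once $n\ge256$. Each $t\in T$ satisfies $t>\sqrt n$ and, by Lemma 2(a),

$$
\sqrt{\beta_nv_t}\le\varepsilon_n:=\sqrt{\beta_n\big(\omega(r_n)+\eta^2/\sqrt n\big)}.
$$

Both $\beta_n$ and $\log(1/r_n)$ are of order $\log n$, so $\varepsilon_n\to0$ by (6). Choose $n_0\ge256$ such that, for all $n\ge n_0$,

$$
\varepsilon_n\le\min\{c,1\}\qquad\text{and}\qquad2\varepsilon_n+1/n\le2\rho\sqrt{\kappa_0}\,\bar\xi .
$$

Set $\Lambda_0=n_0\lambda(z_\bullet)$, which is deterministic, and let $\Lambda\ge\Lambda_0$.

**These rounds lie in $\{z_\bullet\}\times\mathcal X_\rho$.** Let $t\in T$. Since $\sqrt{\beta_tv_t}\le\varepsilon_n\le c$, (4) forces $z_t=z_\bullet$. Hence $\sigma_{t-1}^2(x_t)=v_t$, and Lemma 4 gives

$$
S(\Lambda)\le f_\star-f(x_t)\le2\sqrt{\beta_nv_t}+1/n. \tag{9}
$$

The right side is at most $2\varepsilon_n+1/n$, so $x_t\in\mathcal X_\rho$.

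**One of them meets the bound.** Let $v=\min_{t\in T}v_t$. Then $v\le\varepsilon_n^2/\beta_n\le1$. Concavity of the logarithm and Lemma 2(b) give

$$
\frac n2\,v\log(1+\eta^{-2})\le|T|\log(1+\eta^{-2}v)\le2\Psi_n(\mathcal X_\rho).
$$

Thus $4v\le2C_1\Psi_n(\mathcal X_\rho)/n$. Applying (9) at a round with $v_t=v$ proves (7). ∎

The proof is complete. The remarks below concern the scope of the theorem.

**Remark 5 (Number of other queries).** Kandasamy et al. (2017) also state that fewer than $n_\Lambda^\alpha$ queries at $z_\bullet$ fall outside $\mathcal X_\rho$. To recover this, run the first two steps with $n=N$, at most $N^{\alpha/4}$ cubes, and threshold $N^{\alpha/2}$. For large $\Lambda$, all but $2N^{3\alpha/4}\le N/2$ rounds then lie in $\{z_\bullet\}\times\mathcal X_\rho$. At most $n_\Lambda$ rounds can be played at $z_\bullet$, so $N\le2n_\Lambda$. The exceptions, at all fidelities together, therefore number $O(n_\Lambda^{3\alpha/4})=o(n_\Lambda^\alpha)$.

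**Remark 6 (The fidelity kernel needs regularity).** Take $\phi_{\mathcal Z}(0)=1$ and $\phi_{\mathcal Z}(r)=\frac12e^{-r^2}$ for $r>0$. This is a strictly decreasing radial kernel, under which $g$ has a component of variance $\kappa_0/2$ that is independent across fidelities. Let $\lambda(z_\bullet)=1$ and $\lambda(z)=2^{-1/q}$ elsewhere.

Any $z\ne z_\bullet$ not yet queried has $\tau_{t-1}(z,x_t)\ge\sqrt{\kappa_0/2}>\sqrt{\kappa_0}/2$. It also has $\xi(z)\ge\sqrt3/2>\beta_t^{-1/2}$, because $\beta_t>3$. So it satisfies (2). Hence BOCA never queries $z_\bullet$, and $S(\Lambda)=\infty$ for all $\Lambda$.

**Remark 7 (What the cheap fidelities provide).** Suppose that $\phi_{\mathcal Z}$ is continuous and strictly decreasing, that $\lambda(z)<\lambda(z_\bullet)$ for all $z\neq z_\bullet$, and that $\rho>2$. Fix $\theta\in(1,\rho/2)$. For all large $t$, some $z$ has $\xi(z)=\theta\bar\xi\beta_t^{-1/2}$.

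If $z_t=z_\bullet$, this $z$ fails the second condition in (2), so $\tau_{t-1}(z,x_t)\le\sqrt{\kappa_0}\,\xi(z)$. For each $x$, the residual $f(x)-\phi_{\mathcal Z}(\|z-z_\bullet\|)g(z,x)$ has prior variance $\kappa_0\xi(z)^2$, and its posterior variance is no larger. The triangle inequality gives $\sigma_{t-1}(x_t)\le2\sqrt{\kappa_0}\,\xi(z)$, which is the comparison across fidelities used in the original proof.

On the event of Lemma 4 we obtain $f_\star-f(x_t)\le4\theta\sqrt{\kappa_0}\,\bar\xi+t^{-2}$. So after a deterministic time, *every* query that BOCA makes at $z_\bullet$ lies in $\mathcal X_\rho$.
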